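# The limits of estimation and control in discounted dynamic programming with incomplete state information

Claude

*Autonomous unpublished manuscript*

Discounted Markov decision processes with incomplete state information are considered. The action and observation sets are finite, rewards need not be observed, and the model depends continuously on an unknown parameter for which strongly consistent estimators are given. We determine the Polish spaces $T$ for which this guarantees an asymptotically optimal policy whenever the parameter set is a closed subset of $T$. For finite state spaces and optimality in the sense of Schäl, the condition is that $T$ be σ-compact. For almost sure optimality, or for denumerable state spaces, the condition is that $T$ be countable. The counterexamples apply to every policy, and the positive results require neither ergodicity nor filter stability.

KEYWORDS: Incomplete state information, Polish parameter space, Strongly consistent estimators, Asymptotically optimal policies, Adaptive filtering.

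## 1. Introduction

In this paper we ask whether consistent parameter estimation suffices for the adaptive control of a discounted Markov decision process with incomplete state information (MDP-ISI). Throughout, the action and observation sets are finite. We construct three models with unobserved rewards, each having estimators that are strongly consistent (SC) under all policies:

(i) a two-state model with a Polish parameter set, in which no policy is asymptotically optimal (AO) in the sense of Schäl [17];

(ii) a finite model with a compact parameter set, in which no policy is almost surely AO;

(iii) a denumerable model with a compact parameter set and estimation error $O(\sqrt{\log n/n})$, in which no policy is AO in the sense of Schäl.

We then prove that a finite model with SC estimators and a σ-compact parameter set always has a policy that is AO in the sense of Schäl. Together with the elementary case of countably many parameter values, these results give necessary and sufficient conditions (Theorem 1).

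The question comes from Hernández-Lerma [10]. For completely observed processes with Polish state and parameter spaces, he showed that any SC estimators make two policies almost surely AO. One is based on nonstationary value-iteration (NVI), the other on the principle of estimation and control (PEC). His purpose was to reach the MDP-ISI, which becomes completely observed when the state is replaced by its conditional distribution $Z_n$. In Section 6 of [10] he singled out the construction of SC estimators as the remaining problem. There is, however, a second obstacle: $Z_n$ itself depends on the unknown parameter. Our examples show that in the generality of [10] no policy overcomes it.

The reduction proposed in [10] was pursued by Hernández-Lerma and Marcus [11]. The earlier work known to us that deals with the unknown $Z_n$ uses a mechanism by which the filter forgets its past. This is replacement in Fernández-Gaucherand, Arapostathis and Marcus [9], a recurrent set of observed states in Duncan, Pasik-Duncan and Stettner [8], and mixing in Papavasiliou [16]. Recent bounds on parameter recovery [19] assume rank and ergodicity conditions. For arbitrary dynamics, Leike, Lattimore, Orseau and Hutter [15] obtain asymptotic optimality in the mean, but for countably many models with observed rewards. Our positive result for finite models allows uncountably many parameter values, reducible chains, and filters that never forget. The ideas borrowed for the proofs are credited where they are used.

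Section 2 introduces the model and states the classification. Section 3 contains the examples. Section 4 shows how SC estimators can be improved on countable and σ-compact parameter sets. In Section 5 we construct the adaptive policy, complete the classification, and compare the policy with the NVI and PEC policies. Section 6 records what remains open.

## 2. The decision model

The *decision model* $(S,A,Y,q,r,\beta,p)$ with parameter set $T$ satisfies the following assumptions.

**(A1)** (a) The state space $S$ and the set $T$ are nonempty Polish spaces. The action set $A$ and the observation set $Y$ are finite.

(b) The stochastic kernel $q(x,a,\theta,\cdot)$ is the joint law of the next state and observation $(X_{n+1},Y_{n+1})$ when $X_n=x$ and $A_n=a$.

(c) The reward $r(x,a,\theta)$ is bounded and measurable, $0\le\beta<1$, and the law $p$ of $X_0$ is known.

**(A2)** If $\theta'\to\theta$, then $\sup_{x,a}|r(x,a,\theta')-r(x,a,\theta)|\to0$ and
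$$\rho(\theta',\theta):=\sup_{x,a,B}|q(x,a,\theta',B)-q(x,a,\theta,B)|\to0 .$$

Put $C_t=(A_t,Y_{t+1})$. The *history* $h_n=C_0\cdots C_{n-1}$ is a word in the alphabet $A\times Y$, and $\mathcal F_n$ is the σ-algebra it generates. A *policy* $d$ specifies the distribution of $A_n$ given $h_n$. Thus rewards are known to the controller only insofar as the observations reveal them. We write $P^{d,\theta}$ for the law of the process and omit the superscripts when possible.

**(A3)** There are *SC estimators*, that is, $T$-valued functions $\hat\theta_n(h_n)$ such that $\hat\theta_n\to\theta$ $P^{d,\theta}$-almost surely for every $\theta$, every $d$ and every initial law.

Assumptions (A2) and (A3) correspond to (A3θ) and Definition 2 of [10]. Let $\delta_n\to0$ be positive constants. We say that SC estimators have *rate* $\delta_n$ if, for every $\theta$, $d$ and initial law, almost surely $\rho(\hat\theta_n,\theta)\le\delta_n$ for all large $n$.

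Let $Q(z,a,\theta)$ be the supremum of the expected discounted reward when the initial law is $z$ and the first action is $a$. Let $v^*=\max_aQ$ and $\varphi=Q-v^*$. If $Z_n$ is the conditional law of $X_n$ given $h_n$ under the true parameter $\theta$, the loss at stage $n$ is
$$\Delta_n:=-\varphi(Z_n,A_n,\theta)\ge0 .$$

DEFINITION 1. At the parameter value $\theta$, a policy is

(a) *AO in the mean* if $E\Delta_n\to0$;

(b) *conditionally AO* if $E[\Delta_n\mid\mathcal F_n]\to0$ almost surely;

(c) *almost surely AO* if $\Delta_n\to0$ almost surely.

When $\theta$ is not mentioned, the property is required at every parameter value.

COMMENT. Since $\Delta_n$ is bounded, (c) implies (b), and (b) implies (a). For nonrandomized policies (b) and (c) coincide. Property (c) is the conclusion of Corollary 2 and Theorem 3(b) of [10]. Property (a) is Schäl's criterion, because the optimality equation gives
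$$Ev^*(Z_N,\theta)-E\sum_{n\ge N}\beta^{n-N}r(X_n,A_n,\theta)=\sum_{n\ge N}\beta^{n-N}E\Delta_n .$$

THEOREM 1. *Let $T$ be a nonempty Polish space. Consider the models that satisfy (A1)–(A3) and have a closed subset of $T$ as parameter set.*

(a) *Every such model with finite $S$ has a policy that is AO in the mean if, and only if, $T$ is σ-compact.*

(b) *Every such model with finite $S$ has an almost surely AO policy if, and only if, $T$ is countable. The same holds for conditionally AO policies.*

(c) *Every such model with denumerable $S$ has an AO policy if, and only if, $T$ is countable. This holds in each of the three senses, and also with "Polish" in place of "denumerable".*

Closed subsets are admitted to avoid vacuous cases. If $T$ has no continuous injection into a Euclidean space, no finite model parametrized by all of $T$ satisfies (A3).

## 3. Models with no asymptotically optimal policy

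Let $\Omega$ be the compact space of binary sequences $\omega=(\omega_1,\omega_2,\dots)$, with the fair product measure. Write $\omega^j$ for $\omega$ with its $j$-th digit changed. Given positive numbers with $b_1\le1/4$ and $b_{j+1}\le b_j/4$, put
$$g(\omega)=\tfrac14+\sum_jb_j\omega_j\in[\tfrac14,\tfrac34].$$

All three examples are *coin models*, by which we mean the following. The actions are $0$ and $1$, and they influence neither states nor observations. The observations are independent and identically distributed. Each is a toss of a coin of bias $g(\omega)$, possibly accompanied by an independent variable of known law. The reward is $1$ if the action equals a designated binary coordinate of the state, and $0$ otherwise.

Let $z$ be the conditional probability, given $h_n$, that this coordinate is $1$. Then $\Delta_n=|2z-1|$ if the less likely value is chosen, and $\Delta_n=0$ otherwise.

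LEMMA 1. *Let $\sigma_n=\sqrt{\log n/n}$.*

(a) *A coin model has estimators $\hat\omega_n$ such that, almost surely for large $n$, $|g(\hat\omega_n)-g(\omega)|\le2\sigma_n$ and $\hat\omega_n$ agrees with $\omega$ in every digit $i$ with $b_i>3\sigma_n$.*

(b) *Under any policy, the probabilities of an event in $\mathcal F_n$ under $\omega$ and $\omega^j$ differ by at most $2b_j\sqrt n$.*

(c) *Let $\psi_j\ge0$ be Borel functions on $\Omega$. Suppose that for some $c>0$ and all large $j$ we have $\psi_j(\omega)+\psi_j(\omega^j)\ge c$ throughout $\Omega$. Then $\{\omega:\psi_j(\omega)\to0\}$ is a null set.*

Proof. (a) Let $g(\hat\omega_n)$ be a point of $g(\Omega)$ nearest to the observed frequency of heads. By Hoeffding's inequality and the Borel–Cantelli lemma, this frequency is eventually within $\sigma_n$ of $g(\omega)$. This proves the first assertion. The second follows because
$$|g(\omega')-g(\omega)|\ge 2b_i/3\quad\text{if $\omega'$ and $\omega$ first differ at digit $i$.}\tag{1}$$

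(b) The relative entropy of one toss is at most $16b_j^2/3$, and the other components of $h_n$ contribute nothing. Apply Pinsker's inequality.

(c) Let $E_J=\{\omega:\psi_j(\omega)<c/2\text{ for all }j\ge J\}$. For large $j$ this set is disjoint from its image under $\omega\mapsto\omega^j$. Approximation by sets depending on finitely many digits shows that the measure of the symmetric difference of the two sets tends to zero. Hence every $E_J$ is null. ∎

The first example turns control into an impossible testing problem. The category obstruction behind it is the one familiar from testing whether a mean is rational; see Cover [5] and Dembo and Peres [6].

THEOREM 2. *There is a model satisfying (A1)–(A3), with $S=A=Y=\{0,1\}$ and a zero-dimensional Polish parameter set, in which no policy is AO in the mean. No policy even satisfies $N^{-1}\sum_{n<N}E\Delta_n\to0$ at all parameter values.*

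Proof. Let $\Omega_0$ consist of the sequences with finitely many ones. For $\omega\in\Omega_0$ put $f(\omega)=2^{-1-l}$, where $l$ is the position of the last one ($l=0$ if there is none). Put $f=0$ elsewhere. The parameter set is the graph
$$T_*=\{(\omega,f(\omega)):\omega\in\Omega\}\subset\Omega\times\{0,\tfrac12,\tfrac14,\dots\}.$$
Each positive value of $f$ is taken finitely often, so $T_*\cup(\Omega\times\{0\})$ is compact. Removing the countable set $\Omega_0\times\{0\}$ leaves $T_*$. Thus $T_*$ is a $G_\delta$ set, and hence a zero-dimensional Polish space.

Let $X_0=1$. At each stage the state moves from $1$ to $0$ with probability $f(\omega)$, and $0$ is absorbing. The observations are coin tosses with $b_j=4^{-j}$, independent of the states. The reward is $1$ if $a=x$ and $0$ otherwise. Both $f$ and $g$ are continuous on $T_*$, so (A2) holds.

Let $\tilde\omega_n$ be $\hat\omega_n$ with all digits $i$ such that $b_i\le3\sigma_n$ replaced by zero. By Lemma 1(a), $\tilde\omega_n$ is eventually a truncation of $\omega$, of length tending to infinity. If $\omega\in\Omega_0$, then eventually $\tilde\omega_n=\omega$. Otherwise $f(\tilde\omega_n)\to0=f(\omega)$. Therefore $(\tilde\omega_n,f(\tilde\omega_n))$ are SC estimators.

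Fix a policy and let $u_n(\omega)=P(A_n=0)$. This is a polynomial in $g(\omega)$, and so is continuous on $\Omega$. Since $Z_n(\{1\})=(1-f(\omega))^n$, we have
$$E\Delta_n=u_n(\omega)\quad(\omega\notin\Omega_0),\qquad E\Delta_n=1-u_n(\omega)+o(1)\quad(\omega\in\Omega_0).$$
If the average loss tended to zero everywhere, the continuous functions $N^{-1}\sum_{n<N}u_n$ would converge pointwise to the indicator of $\Omega_0$. By Baire's theorem such a limit has a point of continuity. The indicator has none, since $\Omega_0$ and its complement are both dense. ∎

For the second example we need a finite system that magnifies a small difference between two probabilities. We use the nested AND–OR amplification known from the coin problem for branching programs (Brody and Verbin [3], Steinberger [18]). Fix an integer $m\ge1$ and let $\nu=m+2$. Given positive integers $N_1,\dots,N_\nu$, define
$$\alpha_0(f)=f,\qquad\alpha_i(f)=(1-\alpha_{i-1}(f))^{N_i}.$$

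LEMMA 2. *Suppose that $\frac14\le f<f'\le\frac12$, $K\ge3$ and $(\log K)^{m+1}\log(f'/f)\ge\log16$. Then there are $N_i\le33K\log K$ for which one of $\alpha_\nu(f)$, $\alpha_\nu(f')$ is at most $\frac14$ and the other is at least $\frac34$.*

Proof. Let $u<v$ be the two numbers at the current level. Initially
$$1/(2K)\le v\le1/2.\tag{2}$$
Suppose that (2) holds and $v<16u$. With $\lambda(t)=-\log(1-t)$, take as the next exponent $N=\lceil\log K/\lambda(u)\rceil\le32K\log K+1$. The larger of the two new numbers is $(1-u)^N\in[(1-u)/K,1/K]$, so (2) is preserved. Since $\lambda(t)/t$ increases, the logarithm of the new ratio is
$$N(\lambda(v)-\lambda(u))\ge N\lambda(u)(v/u-1)\ge\log K\cdot\log(v/u).$$
Consequently, at some level $i\le m+1$ we have both (2) and $v\ge16u$.

Now take $N=\lceil2/v\rceil\le4K+1$. Then $(1-v)^N\le e^{-2}<\frac14$ and $(1-u)^N\ge1-Nu\ge1-(2+v)/16>\frac34$. Give any remaining exponents the value $1$. ∎

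THEOREM 3. *For every integer $m\ge1$ there is a model satisfying (A1)–(A3), with $2^{m+3}$ states, parameter set $\Omega$ and estimators of rate $(\log\log n)^{-m}$, in which every policy fails to be conditionally AO at almost every $\omega$.*

Proof. Choose integers $n_1<n_2<\cdots$ growing so fast that
$$a_j=\tfrac14(\log\log n_j)^{-m},\qquad b_j=n_j^{-1/3}$$
satisfy $a_1\le\frac18$, $a_{j+1}\le a_j/2$, $b_1\le\frac14$ and $b_{j+1}\le b_j/4$. Put $f(\omega)=\frac14+\sum_ja_j\omega_j\in[\frac14,\frac12]$.

The state consists of binary registers $x_0,\dots,x_\nu$, initially zero. At each stage one of the following $2\nu+1$ instructions is selected uniformly at random and executed, where $1\le i\le\nu$:

- $\mathrm{draw}$: replace $x_0$ by a new hidden Bernoulli variable of mean $f(\omega)$;
- $\mathrm{set}_i$: replace $x_i$ by $1$;
- $\mathrm{test}_i$: replace $x_i$ by $x_i(1-x_{i-1})$.

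The controller observes the instruction and an independent toss of the coin of bias $g(\omega)$. The designated coordinate is $x_\nu$. Clearly (A1) and (A2) hold.

For large $n$ with $n_{j-1}\le n<n_j$ we have $b_{j-1}\ge n^{-1/3}>3\sigma_n$. By Lemma 1(a), almost surely for large $n$,
$$\rho(\hat\omega_n,\omega)\le|f(\hat\omega_n)-f(\omega)|+|g(\hat\omega_n)-g(\omega)|\le2a_j+2\sigma_n\le(\log\log n)^{-m}.$$
This gives (A3) and the rate.

Define words of instructions by
$$W_0=\mathrm{draw},\qquad W_i=\mathrm{set}_i\,(W_{i-1}\,\mathrm{test}_i)^{N_i}.$$
By induction, $W_i$ changes only $x_0,\dots,x_i$. The value it leaves in $x_i$ depends only on its own draws, and equals $1$ with probability $\alpha_i(f(\omega))$. The draws are independent of the observations. Hence $Z_n(x_\nu=1)=\alpha_\nu(f(\omega))$ whenever the instructions observed up to stage $n$ end with $W_\nu$.

Let $K=(\log n_j)^{1/(4\nu)}$. The logarithms of $f(\omega)$ and $f(\omega^j)$ differ by at least $2a_j$, and $(\log K)^{m+1}a_j\to\infty$. So for large $j$, Lemma 2 applies to every pair $\omega,\omega^j$. The resulting word $W_\nu$, which depends on the pair, has length
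$$l\le\prod_i(3N_i)\le(99K\log K)^\nu\le\sqrt{\log n_j}.$$
Let $t_j=\lfloor\sqrt{n_j}\rfloor$. The probability that this word does not occur among observations $t_j+1,\dots,2t_j$ is at most
$$\bigl(1-(2\nu+1)^{-l}\bigr)^{\lfloor t_j/l\rfloor},$$
which tends to zero uniformly in the pair.

Fix a policy. At the end of an occurrence of the word, one action has loss at least $\frac12$ under $\omega$, and the other has loss at least $\frac12$ under $\omega^j$. Thus at that history $E[\Delta_n\mid\mathcal F_n]\ge\frac14$ under at least one of the two parameters. Put
$$\psi_j(\omega)=P^{d,\omega}\bigl(E^{d,\omega}[\Delta_n\mid\mathcal F_n]\ge\tfrac14\text{ for some }t_j<n\le2t_j\bigr).$$
Since $b_j\sqrt{t_j}\to0$, Lemma 1(b) gives $\psi_j(\omega)+\psi_j(\omega^j)\ge1-o(1)$, uniformly in $\omega$. If the policy is conditionally AO at $\omega$, then $\psi_j(\omega)\to0$. Lemma 1(c) completes the proof. ∎

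With denumerably many states, even estimators of the usual parametric accuracy are insufficient.

THEOREM 4. *There is a model satisfying (A1)–(A3), with denumerable $S$, parameter set $\Omega$ and estimators of rate $8\sqrt{\log n/n}$, in which every policy fails to be AO in the mean at almost every $\omega$.*

Proof. The observations are coin tosses with $b_j=4^{-j}$, independent of the states. The state is a pair $(t,x)$, initially $(0,1)$, where $t$ increases by one at each stage and $x$ is the designated coordinate. In a transition from $(t,x)$, for $j\ge1$:

- $x$ is set to $1$ if $t+1=4^j$;
- $x$ is set to $0$ with probability $2b_j\omega_j$ if $4^j\le t<2\cdot4^j$.

Otherwise $x$ is unchanged. By (1), $\rho(\omega',\omega)\le4|g(\omega')-g(\omega)|$. This gives (A2) and, by Lemma 1(a), also (A3) and the rate.

At stage $n=2\cdot4^j$, the conditional probability that $x=1$ is $1$ if $\omega_j=0$, and at most $e^{-2}$ if $\omega_j=1$. The optimal actions under $\omega$ and $\omega^j$ are therefore opposite, and a wrong action has loss at least $\frac12$. For $\psi_j(\omega)=E^{d,\omega}\Delta_{2\cdot4^j}$, Lemma 1(b) yields
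$$\psi_j(\omega)+\psi_j(\omega^j)\ge\tfrac12\bigl(1-2\sqrt2\cdot2^{-j}\bigr).$$
Apply Lemma 1(c). ∎

## 4. Improving the estimators

On a countable parameter set, SC estimators can be made eventually exact. The argument is Doob's [7].

PROPOSITION 1. *Under (A1)–(A3), if $T$ is countable, then there is an almost surely AO policy.*

Proof. Give each $\theta$ a positive prior weight, and let $\theta_n^*$ maximize the posterior given $h_n$. The action probabilities cancel in Bayes' formula, so this function of $h_n$ does not depend on the policy.

Under any policy, (A3) makes the parameter almost surely a function of the infinite history. By martingale convergence, the posterior weight of the true value tends to $1$. Hence eventually $\theta_n^*=\theta$, $P^{d,\theta}$-almost surely for each $\theta$.

At stage $n$, compute the conditional law of $X_n$ under $\theta_n^*$ from the whole history, and take an action that is optimal for this law and $\theta_n^*$. Then eventually $\Delta_n=0$. ∎

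NOTATION. From now on $S$ is finite. For $c=(a,y)$, let $M_\theta(c)$ be the matrix with entries $q(x,a,\theta,\{(x',y)\})$. For a word $w$, let $M_\theta(w)$ be the corresponding product, and let $d(w)$ be the product of the probabilities that $d$ gives to the actions along $w$. Then
$$P^{d,\theta}(h_n=w)=d(w)\,pM_\theta(w)\mathbf 1 .$$
The unit row vectors are denoted by $e_x$, and $\|\cdot\|$ is the $\ell^1$ norm.

On a σ-compact set, SC estimators can be given a rate that does not depend on the parameter. The proof is a version, uniform over policies, of the classical Hellinger covering argument for maximum likelihood.

PROPOSITION 2. *Under (A1)–(A3), if $S$ is finite and $T$ is σ-compact, then there are SC estimators with some rate $\delta_n\to0$.*

Proof. For $U,V\subset T$ put
$$\Lambda_U(w)=\sup_{\theta\in U}\max_xe_xM_\theta(w)\mathbf 1,\qquad G_n(U,V)=\sup_d\sum_{|w|=n}d(w)\sqrt{\Lambda_U(w)\Lambda_V(w)} .$$
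We have $\Lambda_U(ww')\le\Lambda_U(w)\Lambda_U(w')$, and the continuation of a policy after $w$ is again a policy. Hence
$$G_{n+n'}(U,V)\le G_n(U,V)\,G_{n'}(U,V).\tag{3}$$

Let $\theta\ne\theta'$ and take the uniform initial law. The affinity
$$\sum_{|w|=n}\sqrt{P^{d,\theta}(h_n=w)\,P^{d,\theta'}(h_n=w)}$$
is nonincreasing in $n$. For any $B\in\mathcal F_n$ it is at most $P^{d,\theta}(B^c)^{1/2}+P^{d,\theta'}(B)^{1/2}$. Both facts follow from the Cauchy–Schwarz inequality. Taking for $B$ the event that $\hat\theta_n$ is closer to $\theta$ than to $\theta'$, we see that the affinity tends to zero.

The policies form a compact product of simplices, on which the affinity is continuous. By Dini's theorem the convergence is uniform in $d$. Since $G_n(\{\theta\},\{\theta'\})$ is at most $|S|$ times the largest affinity, it is less than $1$ for some $n$. By (A2), $G_n(U,V)<1$ for this $n$ and some open sets $U\ni\theta$, $V\ni\theta'$. By (3), $G_n(U,V)\to0$ for these sets.

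Write $T$ as an increasing union of nonempty compact sets $T_j$. Let $\bar\rho$ be the sum of $\rho$ and a metric for $T$; it is continuous by (A2). Cover the compact set
$$\{(\theta,\theta')\in T_j\times T_j:\bar\rho(\theta,\theta')\ge1/j\}$$
by finitely many products $U\times V$ as above. Choose $n_j>n_{j-1}$ so that the sum of $G_{n_j}(U,V)$ over this cover is at most $2^{-j}$. For $|w|=n_j$, let $\tilde\theta_j(w)$ maximize $\Lambda_{\{\theta'\}}(w)$ over $\theta'\in T_j$.

Suppose that $\theta\in T_j$ and $\bar\rho(\theta,\tilde\theta_j(w))\ge1/j$. Then $(\theta,\tilde\theta_j(w))$ lies in some $U\times V$ of the cover, and for any initial law
$$P^{d,\theta}(h_{n_j}=w)\le d(w)\Lambda_{\{\theta\}}(w)\le d(w)\sqrt{\Lambda_U(w)\Lambda_V(w)} .$$
Such words therefore have total probability at most $2^{-j}$. For $n_j\le n<n_{j+1}$, use the estimator $\tilde\theta_j(h_{n_j})$ and put $\delta_n=1/j$. The Borel–Cantelli lemma gives the result. ∎

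## 5. Adaptive policies

We now show that in a finite model any rate, however slow, is enough for optimality in the mean.

THEOREM 5. *Assume (A1)–(A3), let $S$ be finite, and let the SC estimators have rate $\delta_n\to0$.*

(a) *There is a policy that is AO in the mean.*

(b) *If $\delta_n\log n\to0$, there is a conditionally AO policy.*

The filter need not forget its initial law. The proof rests on the fact that a filter restarted from a *single recurrent state* does forget errors that leave its support unchanged, provided all actions are occasionally tried. We will approximate $Z_n$ by a mixture of such filters.

Fix $\theta$ and write $M=M_\theta$. For a state $x$ and a word $w$, let $xw$ be the support of $e_xM(w)$. Draw an edge from $x$ to $x'$ if $x'\in xc$ for some letter $c$. Call a state *recurrent* if it belongs to a closed communicating class of this graph. Say that $w$ *merges* $U\subset S$ if all the nonempty sets $uw$, $u\in U$, are equal.

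Merging is Kaijser's subrectangularity condition [12], restricted to the rows in $U$. For all rows together that condition can fail; see also [4]. The next lemma shows that it always holds for the sets we need. Its proof uses maximal rows and columns, a standard device in automata theory [1].

LEMMA 3. *There is an integer $L$, depending only on $|S|$, $|A|$ and $|Y|$, with the following properties.*

(a) *For each $x$ there is a word $w$ of length $L$ such that $xw$ contains a recurrent state.*

(b) *If $s$ is recurrent, $v$ is a word and $x\in sv$, then some word $w$ of length $L$ merges $sv$ and satisfies $xw\ne\emptyset$.*

Proof. First disregard the length. Then (a) is clear. For (b), restrict all states to the closed class of $s$.

Choose a state $s_1$ and a word $w_1$ for which $R=s_1w_1$ has the largest possible cardinality. Choose a state $t$ and a word $w_2$ for which $B=\{x':t\in x'w_2\}$ has the largest possible cardinality. Both sets are nonempty. Take $w_3$ with $s_1\in tw_3$, and put $W=w_2w_3w_1$.

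The matrix $M(W)$ is positive on $B\times R$. By maximality of $R$, each of its rows in $B$ has support exactly $R$. By maximality of $B$, each of its columns in $R$ has support exactly $B$. Therefore
$$x'W\cap R\ne\emptyset\quad\text{implies}\quad x'W=R.\tag{4}$$
Take $w_0$ such that $xw_0$ meets $B$, and let $w=w_0W$. Then $R\subset xw\subset s(vw)$, so $s(vw)=R$ by maximality. For $u\in sv$ we thus have $uw\subset R$. By (4), $uw$ is either empty or equal to $R$.

Every state has a successor. Hence the words in (a) and (b) can be lengthened, one suitable letter at a time, without losing their properties. There are finitely many patterns of zero entries and finitely many pairs $(x,sv)$, so one length serves for all. ∎

We now define the policy. Let $\tau_n=1$ in case (a) of Theorem 5, and $\tau_n=\log n$ in case (b). For $n\ge2$ put
$$k=k_n=\bigl\lfloor\min\{n/3,\sqrt{\tau_n/\delta_n}\}\bigr\rfloor .$$
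Then $k_n/\tau_n\to\infty$. We can therefore choose nonincreasing numbers $\varepsilon_n\in(0,1/|A|]$ such that
$$\varepsilon_n\to0,\qquad k_n\varepsilon_n^L/\tau_n\to\infty,\qquad k_n\delta_n\to0 .\tag{5}$$
For a nonnegative vector $u$, write $\langle u\rangle=u/\|u\|$, with $\langle0\rangle=0$. At stage $n$ proceed as follows.

I. Obtain $\hat M(c)$ from $M_{\hat\theta_n}(c)$ by replacing all entries not exceeding $\delta_n$ by zero. Put $\hat M[i,j]=\hat M(C_i)\cdots\hat M(C_{j-1})$.

II. Let $\hat\xi_n$ be the normalization of the vector with coordinates $(p\hat M[0,k])(x)\cdot(\hat M[k,2k]\mathbf 1)(x)$, and put
$$\hat Z_n=\sum_x\hat\xi_n(x)\,\langle e_x\hat M[k,n]\rangle .\tag{6}$$

III. With probability $|A|\varepsilon_n$, choose an action uniformly. Otherwise choose a maximizer of $Q(\langle\hat Z_n\rangle,\cdot,\hat\theta_n)$, or any action if $n<2$ or $\hat Z_n=0$.

We shall use Hilbert's projective distance between nonzero nonnegative vectors with the same support,
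$$H(u,v)=\max_{x,x'}\log\frac{u(x)v(x')}{v(x)u(x')},$$
where the maximum is over the support. It satisfies the triangle inequality and $\|\langle u\rangle-\langle v\rangle\|\le e^{H(u,v)}-1$. Multiplication by a nonnegative matrix does not increase it, provided the products are nonzero. By Birkhoff's theorem [2], a positive matrix whose image has $H$-diameter at most $D$ contracts $H$ by the factor $\tanh(D/4)$.

Proof of Theorem 5. Fix the true parameter $\theta$. Let $\mu\in(0,\frac12]$ be a lower bound for the positive entries of the matrices $M(c)$, and define $M[i,j]$ as in I. Convergence below means convergence in probability in case (a), and almost sure convergence in case (b).

*Step 1: the estimated matrices.* Almost surely, $\rho(\hat\theta_n,\theta)\le\delta_n<\mu/2$ for large $n$, and we consider only such $n$. Then $\hat M(c)$ and $M(c)$ have the same zero entries. The ratios of their positive entries lie between $e^{-\gamma_n}$ and $e^{\gamma_n}$, where $\gamma_n=2\delta_n/\mu$. With $M$ in place of $\hat M$, the formula for $\hat\xi_n$ gives $\xi_n(x)=P(X_k=x\mid\mathcal F_{2k})$. By (5),
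$$\|\hat\xi_n-\xi_n\|\le e^{4k\gamma_n}-1\to0 .\tag{7}$$

*Step 2: merging blocks.* Fix $j$, and let $n$ be so large that $k\ge j$. The martingale $\pi_n(s)=P(X_j=s\mid\mathcal F_n)$ converges almost surely to $\pi_\infty(s)=P(X_j=s\mid\mathcal F_\infty)$.

Fix a recurrent state $s$, and let $U_t$ be the support of $e_sM[j,t]$. In each of the intervals $[k,2k]$ and $[n-k,n]$, mark off $\lfloor k/L\rfloor$ consecutive blocks $[t,t+L]$. Call a block *good* if $C_t\cdots C_{t+L-1}$ merges $U_t$. Let $N_n$ be the smaller of the numbers of good blocks in the two intervals.

On $\{X_j=s\}$ we have $X_t\in U_t$. On this event, Lemma 3(b) and III show that a block starting at $t$ is good with probability at least $(\mu\varepsilon_n)^L$, conditionally on $h_t$ and $X_0,\dots,X_t$. Each count therefore stochastically dominates a binomial variable of mean $\lambda_n=\lfloor k/L\rfloor(\mu\varepsilon_n)^L$. Since $N_n$ is $\mathcal F_n$-measurable, Chernoff's bound gives
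$$E\bigl[\pi_\infty(s)\mathbf 1\{N_n\le\lambda_n/2\}\bigr]=P(X_j=s,\ N_n\le\lambda_n/2)\le2e^{-\lambda_n/8}.$$
By (5), the right side tends to zero, and in case (b) it is summable. Hence $N_n\to\infty$ on $\{\pi_\infty(s)>0\}$.

Also $n\varepsilon_n^L\to\infty$ by (5), so $\sum_i\varepsilon_{iL}^L=\infty$. The set of recurrent states is never left. Lemma 3(a) therefore gives
$$P(X_j\text{ is not recurrent})\to0\quad\text{as }j\to\infty .\tag{8}$$

*Step 3: the restarted filters.* Put $J_n(s,x)=P(X_j=s,X_k=x\mid\mathcal F_{2k})$. Work on $\{\pi_\infty(s)>0\}$. There, almost surely, all $\pi_t(s)$ are positive, so all $U_t$ are nonempty.

Suppose that $N_n\ge1$ and $J_n(s,x)>0$. Then $x\in U_k$ and $e_xM[k,2k]\ne0$. Take a good block $[t,t+L]\subset[k,2k]$. The support of $e_xM[k,t]$ is contained in $U_t$ and has a nonempty image under the block. Since the block merges $U_t$, this image is all of $U_{t+L}$. The supports agree from then on. As $n-k\ge2k$, the vectors
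$$u=e_x\hat M[k,n-k],\qquad v=e_sM[j,n-k]$$
have the same support $U_{n-k}$.

Now consider a good block $[t,t+L]$ in $[n-k,n]$. Restrict its matrix to the nonzero rows in $U_t$ and to the columns in $U_{t+L}$. All entries of the restriction lie in $[\mu^L,1]$, so its image has diameter at most $D=2L\log(1/\mu)$. The first good block brings the distance down to $D$, and each later one multiplies it by at most $\kappa=\tanh(D/4)<1$. Thus
$$H\bigl(uM[n-k,n],\,vM[n-k,n]\bigr)\le D\kappa^{N_n-1}.$$
By Step 1, $H(u\hat M[n-k,n],uM[n-k,n])\le2k\gamma_n$. Consequently
$$H\bigl(e_x\hat M[k,n],\,e_sM[j,n]\bigr)\le2k\gamma_n+D\kappa^{N_n-1}\to0 .\tag{9}$$

*Step 4: the mixture.* For every state $s$ let $Z_n^s=\langle e_sM[j,n]\rangle$, so that $Z_n=\sum_s\pi_n(s)Z_n^s$. The marginals of $J_n$ are $\pi_{2k}$ and $\xi_n$. From (6),
$$\|\hat Z_n-Z_n\|\le\|\hat\xi_n-\xi_n\|+\|\pi_{2k}-\pi_n\|+\sum_{s,x}J_n(s,x)\,\bigl\|\langle e_x\hat M[k,n]\rangle-Z_n^s\bigr\| .$$
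The first two terms tend to zero, by (7) and martingale convergence. The part of the sum belonging to a given $s$ is at most $2\pi_{2k}(s)$. For recurrent $s$ it tends to zero, by this bound on $\{\pi_\infty(s)=0\}$ and by (9) on the complement. Hence
$$\|\hat Z_n-Z_n\|\le2P(X_j\text{ is not recurrent}\mid\mathcal F_\infty)+o(1).$$
Since $j$ is arbitrary, (8) gives $\|\hat Z_n-Z_n\|\to0$. It follows that $\|\langle\hat Z_n\rangle-Z_n\|\to0$.

*Step 5: the loss.* The function $Q$ is Lipschitz in $z$, with constant $\sup|r|/(1-\beta)$. Under any policy and initial law, the distributions of the first $t$ transitions under $\theta'$ and $\theta$ differ by at most $t\rho(\theta',\theta)$ on every event. By discounting and (A2), $Q(\cdot,\cdot,\hat\theta_n)\to Q(\cdot,\cdot,\theta)$ uniformly, almost surely.

Together with Step 4, this shows that the loss of the maximizing action in III tends to zero. Randomization adds $O(\varepsilon_n)$ to $E[\Delta_n\mid\mathcal F_n]$. Therefore $E[\Delta_n\mid\mathcal F_n]\to0$, which proves (b) and, by bounded convergence, (a). ∎

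Proof of Theorem 1. Closed subsets inherit countability and σ-compactness. Sufficiency in (a) follows from Proposition 2 and Theorem 5(a). Sufficiency in (b) and (c) follows from Proposition 1.

By Hurewicz's theorem, a Polish space that is not σ-compact contains a closed copy of $\mathbb N^{\mathbb N}$ [13, Theorem 7.10]. The latter contains a closed copy of every zero-dimensional Polish space [13, Theorem 7.8]. Theorem 2 thus gives necessity in (a).

Every uncountable Polish space contains a copy of $\Omega$ [13, Section 6], which is compact and hence closed. Theorems 3 and 4, with the implications noted after Definition 1, give necessity in (b) and (c). ∎

Finally, let us compare the policy I–III with the NVI and PEC policies of [10], supplied with the filter obtained by direct substitution of the estimates.

Take the two-state system of Theorem 2 with $T=[0,\frac14]$. Let the state move from $1$ to $0$ with probability $\theta$, and let the coin have bias $\frac12+\theta$. Let $\hat\theta_n$ be the frequency of heads minus $\frac12$, projected onto $T$. These estimators have rate $\sigma_n$, so Theorem 5(b) provides a conditionally AO policy.

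Since the actions do not affect the system, both NVI and PEC choose the state that is more likely under the substituted filter. Suppose that $\theta=0$, so that the state is always $1$. There are two natural ways to substitute.

1. If the filter is recomputed at each stage, it gives state $1$ the probability $(1-\hat\theta_n)^n$. By the central limit theorem, $P(\hat\theta_n\ge1/n)\to\frac12$. Hence $\liminf E\Delta_n\ge\frac12$.

2. If the filter is updated recursively, that probability is $\prod_{i<n}(1-\hat\theta_i)$. Almost surely, the number of heads in the first $i$ tosses exceeds $i/2+\sqrt i$ for infinitely many $i$. For each such $i$, the estimates at stages $i,\dots,i+\lfloor\sqrt i\rfloor$ are all at least $1/(4\sqrt i)$. Hence $\sum_i\hat\theta_i=\infty$, and $\Delta_n\to1$ almost surely.

Thus both policies can fail in the mean even for a two-state model with an interval of parameters estimated by a sample mean.

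## 6. Concluding remarks

With complete state information, the theorems of [10] hold for all Polish parameter sets and need no rate of estimation. With incomplete information, Theorem 1 shows that SC estimators guarantee their almost sure conclusion only for countable parameter sets. Optimality in the mean is guaranteed in exactly one further case, that of finite state spaces and σ-compact parameter sets.

The exact rate needed for conditional optimality in finite models is not determined here. This criterion corresponds to the strong asymptotic optimality of Lattimore and Hutter [14]. Every rate $o(1/\log n)$ suffices by Theorem 5(b), whereas no power of $1/\log\log n$ suffices for all finite models, by Theorem 3. Moreover, the policy of Theorem 5(b) randomizes, and we do not know whether the same hypothesis yields an almost surely AO policy. Our examples also use the fact that rewards depending on the hidden state are not observed, and we make no claim of necessity for the subclass of models with observed rewards.
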